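# Quantile regression with a mismeasured covariate and a random-coefficient instrument equation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that an instrument can identify a nonparametric quantile regression with a mismeasured scalar regressor even when the first-stage prediction error depends on the instrument. The measurement error only needs a zero conditional mean. The true regressor may be a finite combination, with random coefficients, of unknown analytic functions of a continuous, unbounded instrument index, provided these functions have power expansions at infinity. Suppose that the coefficients have all moments, that the leading one is positive and has all negative moments, and that one conditional quantile of the outcome diverges with the regressor. Then every conditional moment of the true regressor is identified. If these moments determine the first stage and the instrument is boundedly complete, all conditional quantiles are identified. Neither divergence nor moment determinacy can be omitted. Under additional moment, Hölder continuity and countable compactness conditions, a minimum distance estimator is strongly consistent, uniformly over compact sets on which the quantiles are unique.

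## 1 Introduction

Conditional quantiles show how a covariate moves the entire distribution of an outcome, but they are distorted when the covariate is measured with error (Chesher (2017)). We study the use of an instrument vector $w$ to remove this distortion in the model

$$Q_\tau(x^*)=\inf\{q: P[y\le q\,|\,x^*]\ge\tau\} \tag{1}$$

$$x=x^*+\Delta x, \tag{2}$$

where $(y,x,w)$ is observed and the scalar $x^*$ is not. Schennach (2008) proves that $Q_\tau$ is nonparametrically identified, and can be consistently estimated, under Fourier and tail conditions when $E[\Delta x|w,y]=0$ and

$$x^*=E[x^*|w]+\Delta x^*,\qquad \Delta x^*\text{ independent of }w. \tag{3}$$

Equation (3) lets the instrument change the location of $x^*$ and nothing else. It fails if the prediction error is heteroskedastic, and it generally fails if individuals respond to the instrument with different slopes. Yet it is what turns the observable moments into convolutions. The same restriction underlies the analysis of conditional means by Hausman, Newey, Ichimura, and Powell (1991), Newey (2001) and Schennach (2007), and the later extensions by Zinde-Walsh (2014) and De Nadai and Lewbel (2016).

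Methods that dispense with (3) ask more of the measurement. Hu and Schennach (2008) assume that $x$, $y$ and $w$ are independent given $x^*$ and that the distribution of $x$ given $x^*$ defines an injective operator. This excludes, for instance, reports that are rounded at random to an adjacent integer. Schennach (2013) treats Berkson errors, with an extension to some forms of heteroskedasticity, but uses two outcomes with independent additive disturbances. Evdokimov and Zeleneev (2024) allow general instruments and identify the regression up to an error that vanishes with the variance of $\Delta x$.

This paper keeps the conditional mean restriction on $\Delta x$ and replaces (3) by

$$x^*=H(z,V)=\sum_{l=1}^L V_l\,\psi_l(z),\qquad V=(V_1,\dots,V_L)\text{ independent of }w, \tag{4}$$

where $z$ is a scalar index of the instruments, continuously distributed on a half-line or on $\mathbb R$. The number $L$, the functions $\psi_l$ and the joint distribution of $V$ are all unknown. The $\psi_l$ must be analytic with power expansions at infinity, $V$ must have all moments, and the leading coefficient must be positive with all negative moments.

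Theorem 1 shows that all moments of $x^*$ given $z$ are then identified as soon as a single conditional quantile of $y$ diverges with $x^*$, however slowly. The quantile functions are identified if, in addition, these moments determine the first stage and the instrument is boundedly complete. No completeness condition is placed on $y$ or on $x$, and Schennach's Fourier and tail conditions on the conditional distribution of $y$ are not used. To our knowledge, no earlier result gives exact nonparametric identification for first stages of the form (4) under a conditional mean restriction on $\Delta x$ alone.

Theorem 1 does not contain Schennach's identification theorem, which allows heavy-tailed $\Delta x^*$ and bounded quantile functions. Two examples show that, once (3) is given up, neither our divergence condition nor moment determinacy can be omitted. Our consistency result, Theorem 2, covers both models under moment, continuity and compactness conditions. In her model it removes the bandwidth, trimming and rate conditions, at the price of a moment of $\Delta x^*$ of order slightly above one.

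## 2 Identification

We write $\xi$ for a value of $x^*$, $F(q|\xi)=P[y\le q|x^*=\xi]$, and $G(\cdot|w)$ for the distribution of $x^*$ given $w$, which we call the first stage. The exclusion restrictions are those of Schennach (2008).

**Assumption 1** *$E|x|+E|x^*|<\infty$, $y$ is independent of $w$ given $x^*$, and $E[\Delta x|w,y]=0$.*

By iterated expectations, for all $q$ and for $\kappa=0,1$,

$$E[x^\kappa 1(y\le q)|w]=\int \xi^\kappa F(q|\xi)\,G(d\xi|w)\quad\text{a.s.} \tag{5}$$

We call a pair $(\tilde G,\tilde F)$ *compatible* with the data if it also satisfies (5).

These equations exhaust the content of Assumption 1. Given a compatible pair under which $x^*$ is integrable, draw $(w,x^*,y)$ from it. Then draw $x$ from its observed distribution given $(y,w)$, independently of $x^*$. The case $\kappa=0$ ensures that the observables have the right distribution, and the case $\kappa=1$ gives $E[\Delta x|w,y]=0$.

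The index $z$ is either a known function of $w$ or the observable quantity $E[x|w]$.

**Assumption 2** *The index $z$ takes values in $I=(z_0,\infty)$, where $-\infty\le z_0<\infty$, and has a density that is positive on $I$.*

**Definition 1** *A function $\psi:I\to\mathbb R$ is* regular *if it is real-analytic and, for all large $z$, equals an absolutely convergent series $\sum_j c_jz^{\gamma_j}$ in which only finitely many of the real exponents $\gamma_j$ exceed any given number.*

*The class $\mathcal G$ consists of all first stages of the form (4) such that the $\psi_l$ are regular, $V$ has finite moments of all orders and, for some $p>0$,*

$$\lim_{z\to\infty}z^{-p}H(z,V)=b\in(0,\infty)\ \text{ a.s.},\qquad E[b^{-k}]<\infty\ \text{ for all }k>0. \tag{6}$$

**Assumption 3** $G\in\mathcal G$.

Polynomials, rational functions without poles in $I$, and the functions $(1+z^2)^\gamma$ are regular. Subject to the conditions on $V$ and $b$, the class $\mathcal G$ therefore contains:

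1. the additive model (3);
2. the random slope model $x^*=a+bz$, with arbitrary dependence between $a$ and $b$;
3. random-coefficient polynomials of unknown degree;
4. the model $x^*=z+\sigma(z)u$, with an unknown regular $\sigma(z)=o(z)$ and an unknown distribution of $u$.

Condition (6) says that a large enough value of the instrument raises everyone's covariate. It does not require monotonicity at finite $z$. In fact, any distributions with all moments can be prescribed for $x^*$ at finitely many points $z_1,\dots,z_L$. It suffices to interpolate them with Lagrange polynomials and add $\prod_l(z-z_l)$.

We need only one restriction on the outcome.

**Assumption 4** *For some $\tau\in(0,1)$, $|Q_\tau(\xi)|\to\infty$ as $\xi\to+\infty$.*

No rate of divergence is specified. The outcome may be discrete or have no moments, and $F$ may be discontinuous in $\xi$. An outcome confined to an open interval is covered, after a monotone transformation, if one of its quantiles approaches an endpoint.

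The last assumption concerns the true first stage only.

**Assumption 5** *(i) For almost every $z$, $G(\cdot|z)$ is determined by its moments. (ii) If $d$ is bounded and measurable and $E[d(x^*)|z]=0$ a.s., then $d(x^*)=0$ a.s.*

Part (i) holds if $E[e^{c|V|}]<\infty$ for some $c>0$. Part (ii) is the bounded completeness condition of nonparametric instrumental regression (Blundell, Chen, and Kristensen (2007)). Under (3) with $I=\mathbb R$, it follows from Schennach's assumption that the characteristic function of $\Delta x^*$ has no zeros.

**Theorem 1** *Let Assumptions 1–4 hold, and let $(\tilde G,\tilde F)$ be any compatible pair with $\tilde G\in\mathcal G$.*

*(a) For every integer $k\ge0$ and every $z\in I$, $\int\xi^k\tilde G(d\xi|z)=\int\xi^kG(d\xi|z)$.*

*(b) If Assumption 5(i) also holds, then $\tilde G(\cdot|z)=G(\cdot|z)$ for almost every $z$. The identified set for $F$ is thus the same as if the first stage were known.*

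*(c) If all of Assumption 5 holds, then $\tilde F(\cdot|x^*)=F(\cdot|x^*)$ a.s. Hence the joint distribution of $(y,x^*,w)$ is identified, and so is $Q_\tau(x^*)$ for every $\tau\in(0,1)$.*

The competing pair may have a different $L$ and different functions $\psi_l$. It is not required to satisfy Assumption 4 or 5.

The proof is in the Appendix, and its main steps are as follows. Set $e^t=z^p$ and $f(t)=F(q|e^t)$. For large $t$, $\log x^*$ is close to $t+\log b$, so the first stage acts on $f$ approximately as a convolution. Lemma 1 extends this approximation to all orders, in a weak sense that requires no smoothness of $f$:

$$E[1(y\le q)|z]\sim\mathbf g f,\qquad e^{-t}E[x\,1(y\le q)|z]\sim\mathbf g^+f,\qquad \mathbf g=\sum_{\gamma\ge0}e^{-\gamma t}g_\gamma(\partial). \tag{7}$$

Here $\partial=d/dt$, and $\mathbf g^+$ is obtained by replacing $\partial$ with $\partial+1$. For integer $k\ge 0$, the numbers $g_\gamma(k)$ are the coefficients in the expansion of $E[(x^*/z^p)^k|z]$.

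The operator $\mathbf g^+\mathbf g^{-1}$ links two observable functions and does not involve $F$. It takes the place of the logarithmic derivative of the characteristic function in Schennach's argument. If two different operators fitted the data, the functions $P[|y|>q|z]$ would solve a nontrivial convolution equation in $t$, up to an exponentially small error that is uniform in $q$. Lemma 2 shows that this is impossible when probability mass escapes to infinity.

Finally, $\mathbf g^+\mathbf g^{-1}$ determines $\mathbf g$ up to a factor whose coefficients have period one. Because probabilities sum to one, this factor is the identity at zero, and hence at every integer. This identifies the moments for large $z$, and analyticity extends them to $I$.

The argument is a form of identification at infinity (Heckman (1990)), and the algebra behind (7) is that of formal pseudodifferential operators. Recovering a random-coefficient distribution from its moments follows Beran and Hall (1992), where the variable with random coefficients is observed.

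The next result gives primitive conditions under which completeness holds or is unnecessary.

**Proposition 1** *Let Assumptions 2 and 3 hold with $I=\mathbb R$.*

*(a) Assumption 5(ii) holds if $x^*=z+\sigma(z)u$, where $u$ is standard normal and $\sigma$ is positive and continuous.*

*(b) It also holds if $x^*=a+bz$, where $b$ is as in (6), $a$ is independent of $b$, and $a$ has a density whose Fourier transform has no zeros.*

*(c) Let $x^*=a+bz$, with $b$ as in (6) and any dependence between $a$ and $b$. Then Assumption 5(ii) can be omitted from Theorem 1(c) if, for each $q$, both $F(q|\xi)$ and $\tilde F(q|\xi)$ converge exponentially fast as $\xi\to+\infty$ and as $\xi\to-\infty$. If $b=1$ and $E[e^{c|a|}]<\infty$ for some $c>0$, it suffices that both converge, at any rate, as $\xi\to+\infty$.*

Part (c) involves no Fourier or completeness condition at all. Its tail condition holds, for example, when $y$ is a continuous function of $x^*$ that grows at least linearly in absolute value, plus an independent error with an exponential moment.

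We now show that Assumptions 4 and 5(i) cannot be removed.

**Example 1 (no divergence).** Let $\Phi$ be the standard normal distribution function and let $z$ be standard normal. Set

$$F(q|\xi)=(1-\Phi(\xi/\sqrt v))\,\Phi(q)+\Phi(\xi/\sqrt v)\,\Phi(q-1),$$

and let $x^*=a+bz$ with $E[b]=1$ and $a|b\sim N(0,16b^2-v)$. Gaussian integration gives

$$E[\Phi(x^*/\sqrt v)|z]=\Phi(z/4),\qquad E[x^*\Phi(x^*/\sqrt v)|z]=z\Phi(z/4)+\left(4-\tfrac14vE[1/b]\right)\Phi'(z/4).$$

Take first $v=4$ and $b=1$. Take next $v=3$ and $b$ equal to $1/2$ or $3/2$ with equal probabilities. In both cases $vE[1/b]=4$, so the two pairs give the same moments (5). Their quantiles differ at every $\xi\ne0$.

The first pair satisfies all our assumptions except Assumption 4. It also satisfies all of Schennach's identification conditions, which therefore do not suffice once random slopes are admitted.

**Example 2 (no determinacy).** Let $z$ be standard exponential, $x^*=bz$ and $y=x^*\varepsilon$, with $z$, $b$ and $\varepsilon$ independent. Let $\Lambda$ be the standard lognormal distribution, and let $\Lambda'(dv)=(1+\sin(2\pi\log v))\Lambda(dv)$ be the perturbation of Heyde (1963). For complex $s$,

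$$\int v^s\Lambda(dv)=e^{s^2/2},\qquad \int v^s\Lambda'(dv)=e^{s^2/2}\left(1+e^{-2\pi^2}\sin 2\pi s\right).$$

Their ratio has period one. Hence, for $\kappa=0,1$ and real $\zeta$,

$$E[(x^*)^\kappa y^{\mathbf i\zeta}|z]=z^{\kappa+\mathbf i\zeta}E[b^{\kappa+\mathbf i\zeta}]\,E[\varepsilon^{\mathbf i\zeta}]$$

is the same whether $(b,\varepsilon)\sim\Lambda\otimes\Lambda'$ or $(b,\varepsilon)\sim\Lambda'\otimes\Lambda$. The two pairs give the same moments (5) but different quantile functions. The first satisfies Assumptions 1–4, as well as Assumption 5(ii), because $\log b$ is normal. So the conclusion of Theorem 1(a) cannot be strengthened to equality of distributions without a further condition.

## 3 Estimation

We estimate $\theta=(G,F)$ by fitting Equation (5) directly. The size of the parameter set is chosen from the data by the discrepancy principle (Morozov (1966)). The consistency argument relies on compactness, as in Newey and Powell (2003).

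**Assumption 6** *The observations $(y_i,x_i,w_i)$ are iid, $E[x^2]<\infty$, and $E[|x^*|\,|w]$ is square integrable.*

**Definition 2** *For $J=1,2,\dots$, let $\mathcal F_J$ be the set of conditional distributions on $[-\infty,\infty]$ such that, whenever $|\xi-\xi'|\le1$,*

$$\int\frac{|F(q|\xi)-F(q|\xi')|}{1+q^2}\,dq\le J(1+|\xi|+|\xi'|)^J|\xi-\xi'|^{1/J}. \tag{8}$$

*Let $\mathcal G_1,\mathcal G_2,\dots$ be sets of first stages chosen by the researcher, and let $\Theta_J=\mathcal G_J\times\mathcal F_J$.*

**Assumption 7** *(i) Each $\mathcal G_J$ is a compact metric space on which $G\mapsto G(\cdot|w)$ is continuous in the Wasserstein-1 distance for each $w$. (ii) $\sup_{G\in\mathcal G_J}\int|\xi|G(d\xi|w)$ is integrable, under the distribution of $w$, on bounded sets. (iii) The true $\theta$ belongs to $\Theta_J$ for some $J$.*

The value of $J$ need not be known. For example, if $z$ is a known locally bounded function of $w$, one may let $\mathcal G_J$ consist of the models

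$$x^*=\sum_{l=0}^pV_lz^l,\qquad 1\le p\le J,\quad V_p\ge1/J,\quad E[e^{|V|/J}]\le2.$$

Together these sets cover every nonconstant random-coefficient polynomial whose coefficients have an exponential moment and whose leading coefficient has a positive lower bound.

**Definition 3** *Let $e_1,e_2,\dots$ enumerate the functions $(\frac2\pi\arctan y)^k1(w\in B)$, where $k\ge0$ is an integer and $B$ is a bounded half-open box with rational corners. Set*

$$\rho_{ij\kappa}(\theta)=x_i^\kappa e_j(y_i,w_i)-\iint\xi^\kappa e_j(v,w_i)\,F(dv|\xi)\,G(d\xi|w_i),$$

$$D_n(\theta)=\sum_{j=1}^\infty\sum_{\kappa=0}^1 2^{-j}\min\left\{1,\left|\frac1n\sum_{i=1}^n\rho_{ij\kappa}(\theta)\right|\right\}. \tag{9}$$

*Let $\hat J$ be the smallest $J$ for which some $\theta\in\Theta_J$ has $D_n(\theta)\le n^{-1/4}$. Let $\hat\theta=(\hat G,\hat F)$ be any such element of $\Theta_{\hat J}$, chosen arbitrarily if no such $J$ exists. Let $\hat Q_\tau(\xi)$ be the $\tau$ quantile of $\hat F(\cdot|\xi)$.*

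We say that the quantile is *unique* at $(\tau,\xi)$ if $F(q|\xi)>\tau$ for all $q>Q_\tau(\xi)$.

**Theorem 2** *Let Assumptions 1, 6 and 7 hold, together with one of the following conditions.*

*(A) Assumptions 2–5 hold, and every element of $\bigcup_J\mathcal G_J$ with conditional mean $E[x|w]$ belongs to $\mathcal G$.*

*(B) Every element of $\bigcup_J\mathcal G_J$ has the additive form (3), and $z=E[x|w]$ has support $\mathbb R$. The characteristic function of the true $\Delta x^*$ has no zeros. For one $\tilde q$, $F(\tilde q|\cdot)$ is absolutely continuous, with an integrable derivative whose Fourier transform is nonzero almost everywhere.*

*Then, for every compact $\mathcal K\subset(0,1)\times\operatorname{supp}(x^*)$ on which the quantile is unique,*

$$\sup_{(\tau,\xi)\in\mathcal K}|\hat Q_\tau(\xi)-Q_\tau(\xi)|\to0\quad\text{almost surely.}$$

Case (B) is Schennach's model. Given her compact family of regression functions $Z(w,\alpha)$, let $\mathcal G_J$ consist of the models $x^*=Z(w,\alpha)+u$ with $E[u]=0$ and $E|u|^{1+1/J}\le J$. The hypotheses of Theorem 2 then follow from her Assumptions 2–4, 6(i), 7 and 8, with her set $\mathcal Q$ taken to be $\mathbb R$, provided that $E|\Delta x^*|^{1+\epsilon}<\infty$ for some $\epsilon>0$.

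Her Assumptions 9–15 are not needed. These include the conditions tying three tuning sequences to unknown Fourier transforms, and a known Lipschitz constant. Moreover, convergence is almost sure and is uniform in $\tau$ as well as in $\xi$.

## 4 Conclusion

Independence between the instrument and the first-stage prediction error is not essential for correcting quantile regressions for measurement error. Within the class $\mathcal G$, the divergence of one quantile reveals all conditional moments of the true covariate. When these moments determine its distribution, nothing is lost for identification by not knowing the first stage. The argument uses extreme values of the instrument and analytic continuation, so estimation may be slow. We have not derived rates of convergence.

## A Proofs

Throughout, $C$ denotes a finite nonrandom constant that may change from line to line.

### A.1 Identification

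**Test functions and multipliers.** Let $\mathcal D$ be the space of real smooth functions $\chi$ such that $e^{c|t|}\chi^{(i)}(t)$ is bounded for all $c$ and $i$. Put $\hat\chi(s)=\int e^{st}\chi(t)dt$. A measurable function $f$ of at most exponential growth defines a linear functional $\langle f,\chi\rangle=\int f\chi$ on $\mathcal D$.

Let $\mathcal R$ be the set of finite sums

$$\lambda(s)=\sum_k s^k\int e^{sv}\nu_k(dv),$$

where the $\nu_k$ are signed measures with $\int e^{c|v|}|\nu_k|(dv)<\infty$ for all $c$. This is a ring of entire functions, so it has no zero divisors. It is closed under real shifts of $s$.

For $\lambda\in\mathcal R$ and $\chi\in\mathcal D$, the function

$$\chi_\lambda(t)=\sum_k(-1)^k\int\chi^{(k)}(t-v)\nu_k(dv)$$

belongs to $\mathcal D$ and has transform $\lambda\hat\chi$. It therefore depends only on $\lambda$ and $\chi$. For any linear functional $f$ on $\mathcal D$, define

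$$\langle\lambda(\partial)f,\chi\rangle=\langle f,\chi_\lambda\rangle,\qquad\langle e^{ct}f,\chi\rangle=\langle f,e^{ct}\chi\rangle.$$

Comparing transforms gives

$$\lambda_1(\partial)\lambda_2(\partial)=(\lambda_1\lambda_2)(\partial),\qquad\lambda(\partial)e^{ct}=e^{ct}\lambda(\partial+c). \tag{10}$$

For a family $(f_q)$ of functionals, write $f_q=\mathcal O(c)$ if, for every $\chi\in\mathcal D$,

$$\sup_q|\langle f_q,\chi(\cdot-r)\rangle|=O(e^{cr})\quad\text{as }r\to+\infty.$$

Uniformly bounded functions are $\mathcal O(0)$. The operators $\lambda(\partial)$ preserve $\mathcal O(c)$, and multiplication by $e^{c't}$ maps $\mathcal O(c)$ into $\mathcal O(c+c')$.

**Expansion of the first stage.** Let $G,\tilde G\in\mathcal G$ have the same conditional mean. For large $z$, $H(z,V)$ is a series in powers of $z$ whose coefficients are linear in $V$. A nonzero series of this kind is asymptotic to its leading term. So (6) implies that the coefficients of powers above $p$ vanish a.s. and that the coefficient of $z^p$ is $b$. In particular, $b\le C|V|$ and $E[H(z,V)]\sim E[b]z^p$. It follows that $G$ and $\tilde G$ have the same $p$.

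Put $e^t=z^p$. Let $\Gamma$ be the additive semigroup generated by $0$, $1$ and the numbers $1-\gamma_j/p$, where $\gamma_j<p$ ranges over the exponents in the two representations. Every bounded interval contains finitely many elements of $\Gamma$. Let $\delta$ be its smallest positive element.

For a series $h=\sum_{\gamma\in\Gamma}h_\gamma e^{-\gamma t}$, define the submultiplicative norm $\|h\|_T=\sum_\gamma|h_\gamma|e^{-\gamma T}$. There is a $t_0\ge0$, which we take common to $G$ and $\tilde G$, such that a.s., for $t\ge t_0$,

$$H=be^t(1+h(t)),\qquad h_0=0,\qquad\|h\|_{t_0}\le C_0|V|/b.$$

Set $T=t_0+\delta^{-1}\log(1+2C_0|V|/b)$. Then $\|h\|_T\le1/2$, and $E[e^{cT}]<\infty$ for all $c$ by the moment conditions of Definition 1.

The series $\eta=\log(1+h)$ has $\|\eta\|_T\le\log2<1$. For $t\ge T$ and $k\ge0$, we can therefore write

$$\frac{\eta(t)^k}{k!}=\sum_{\gamma\ge k\delta}\eta_{k\gamma}e^{-\gamma t},\qquad\sum_\gamma|\eta_{k\gamma}|e^{-\gamma T}\le1. \tag{11}$$

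Define

$$g_\gamma(s)=\sum_{k\le\gamma/\delta}s^kE[\eta_{k\gamma}b^s].$$

Since $|\eta_{k\gamma}|\le e^{\gamma T}$, we have $g_\gamma\in\mathcal R$, with $\nu_k(dv)=E[\eta_{k\gamma}1(\log b\in dv)]$. Also,

$$g_0(s)=E[b^s],\qquad g_\gamma(0)=1(\gamma=0). \tag{12}$$

For an integer $k\ge0$, the identity $(1+h)^k=e^{k\eta}$ shows that $g_\gamma(k)$ is the expected coefficient of $e^{-\gamma t}$ in $b^k(1+h)^k$. This series has $\|\cdot\|_{t_0}$ norm at most $C|V|^k$, so it can be integrated term by term:

$$E[H^k]=e^{kt}\sum_\gamma g_\gamma(k)e^{-\gamma t}\qquad\text{for }t\ge t_0. \tag{13}$$

The same objects for $\tilde G$ carry tildes.

**Lemma 1** *Let $(m_q)$ be Borel functions with $|m_q|\le1$. Set $f_q(t)=m_q(e^t)$ and $A_{\kappa q}(t)=1(t\ge t_0)E[H^\kappa m_q(H)]$. Then, for every $M>0$ and $\kappa=0,1$,*

$$e^{-\kappa t}A_{\kappa q}-\sum_{\gamma<M}e^{-\gamma t}g_\gamma(\partial+\kappa)f_q=\mathcal O(-M).$$

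**Proof.** Fix $q$ and a realization of $V$. Put $\beta=\log b$ and $f(t)=e^{\kappa t}f_q(t)$, and let $N$ be an integer with $N\delta\ge M$. Define

$$R=1(t\ge t_0)H^\kappa m_q(H)-\sum_{\gamma<M}\sum_{k\le\gamma/\delta}\eta_{k\gamma}e^{-\gamma t}f^{(k)}(t+\beta),$$

where derivatives are taken in the weak sense. We claim that

$$|\langle R,\chi\rangle|\le C|V|^\kappa e^{MT}\sum_{i=0}^N\int|\chi^{(i)}(t)|e^{(\kappa-M)t}dt, \tag{14}$$

with $C$ independent of $q$, $V$ and $\chi$. Taking expectations and translating $\chi$ then gives

$$A_{\kappa q}-\sum_{\gamma<M}e^{-\gamma t}g_\gamma(\partial)e^{\kappa t}f_q=\mathcal O(\kappa-M),$$

and the Lemma follows from (10).

To prove (14), note that for $t\ge T+1$ and any $M'>0$,

$$\sup_{\gamma\ge M'}\gamma^ie^{-\gamma(t-T)}\le Ce^{-M'(t-T)}.$$

Hence (11) gives, for $t\ge T+1$, $i\le N+1$ and $k\le N$,

$$|\eta^{(i)}(t)|\le Ce^{-\delta(t-T)},\qquad|r_k^{(i)}(t)|\le Ce^{-M(t-T)}, \tag{15}$$

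where $r_k=\eta^k/k!-\sum_{\gamma<M}\eta_{k\gamma}e^{-\gamma t}$. Note that $r_N=\eta^N/N!$.

Choose a nonrandom $c\ge1$ such that $|\eta'|\le1/2$ on $[T+c,\infty)$. Using a translate of a fixed smooth step function, write $\chi=\chi_1+\chi_2$, with $\chi_1$ supported in $(-\infty,T+c+1]$ and $\chi_2$ supported in $[T+c,\infty)$. The derivatives of both pieces up to order $N$ are bounded pointwise by $C\sum_{i\le N}|\chi^{(i)}|$.

Consider $\chi_1$ first. On its support, $1\le Ce^{M(T-t)}$ and, for $\gamma<M$,

$$|\eta_{k\gamma}|e^{-\gamma t}\le e^{\gamma(T-t)}\le Ce^{M(T-t)}.$$

The first term of $R$ and the function $f(t+\beta)$ are both bounded by $C|V|^\kappa e^{\kappa t}$. Moving the derivatives onto $e^{-\gamma t}\chi_1$ thus bounds $|\langle R,\chi_1\rangle|$ by the right side of (14).

Next consider $\chi_2$, and suppose for now that $m_q$ is smooth with bounded derivatives. On the support of $\chi_2$, we have $H^\kappa m_q(H)=f(t+\beta+\eta(t))$. Taylor's formula gives

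$$R(t)=\sum_{k<N}r_k(t)f^{(k)}(t+\beta)+N\int_0^1(1-\vartheta)^{N-1}r_N(t)f^{(N)}(t+\beta+\vartheta\eta(t))\,d\vartheta.$$

Integrate against $\chi_2$ and remove all derivatives from $f$ by parts. In the last term, use

$$f^{(j)}(t+\beta+\vartheta\eta)=\frac1{1+\vartheta\eta'}\,\frac d{dt}f^{(j-1)}(t+\beta+\vartheta\eta).$$

There are no boundary terms. By (15) and $|\eta'|\le1/2$, the function $(1+\vartheta\eta')^{-1}$ and its first $N$ derivatives are bounded by $C$. Moreover, $|f(t+\beta+\vartheta\eta)|\le C|V|^\kappa e^{\kappa t}$. The bound on $r_k$ in (15) therefore bounds $|\langle R,\chi_2\rangle|$ by the right side of (14). The constant does not involve the derivatives of $m_q$.

A general $m_q$ is the almost everywhere limit of its mollifications, which are bounded by one. The map $t\mapsto t+\beta+\eta(t)$ is a diffeomorphism on $[T+c,\infty)$, so it preserves null sets. The bound on $\langle R,\chi_2\rangle$ thus passes to the limit by dominated convergence. ■

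**Lemma 2** *Let $A_q:\mathbb R\to[0,1]$, $q=1,2,\dots$, be Borel functions such that $A_q\to0$ pointwise as $q\to\infty$. Suppose that there is an $\epsilon>0$ with $\liminf_{t\to\infty}A_q(t)\ge\epsilon$ for every $q$. If $\lambda\in\mathcal R$ and $\lambda(\partial)A_q=\mathcal O(-c)$ for some $c>0$, then $\lambda=0$.*

**Proof.** Suppose that $\lambda\ne0$. Replacing $\lambda(s)$ by $s\lambda(s)$, we may assume that $\lambda$ has a zero of finite order $k\ge1$ at the origin.

Take $\chi\in\mathcal D$ with $\int\chi\ne0$. The transform of $\chi_\lambda$ has a zero of order exactly $k$ at the origin. A function in $\mathcal D$ with zero integral has an antiderivative in $\mathcal D$. Hence $\chi_\lambda=\omega^{(k)}$ for some $\omega\in\mathcal D$ with $\int\omega\ne0$. Rescale $\chi$ so that $\int\omega=1$.

The functions $n_q(r)=\int A_q(t)\omega(t-r)dt$ are bounded, as are all their derivatives. By hypothesis,

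$$|n_q^{(k)}(r)|\le Ce^{-cr}\qquad\text{for }r\ge r_0,$$

with $C$ and $r_0$ independent of $q$. If $k\ge2$, then $n_q^{(k-1)}$ converges at infinity. Its limit must be zero because $n_q^{(k-2)}$ is bounded, so $n_q^{(k-1)}$ obeys a bound of the same form. Descending to the first derivative, we find constants $\ell_q$ such that

$$|n_q(r)-\ell_q|\le Ce^{-cr}\qquad\text{for all }r\ge r_0\text{ and all }q. \tag{16}$$

The integrals of $n_q$ and $A_q$ over $[0,r]$ differ by at most $2\int|v\,\omega(v)|dv$. Dividing by $r$ and letting $r\to\infty$ shows that $\ell_q\ge\epsilon$.

Now fix $r\ge r_0$ with $Ce^{-cr}\le\epsilon/2$. Then (16) gives $n_q(r)\ge\epsilon/2$ for every $q$. But $n_q(r)\to0$ as $q\to\infty$ by dominated convergence, which is a contradiction. ■

**Proof of Theorem 1.** Letting $q\to\infty$ in (5) shows that $G$ and $\tilde G$ have the same conditional mean, so the preceding construction applies.

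*Step 1: the observable functions.* For $q=1,2,\dots$, let $m_q(\xi)$ and $\tilde m_q(\xi)$ be the probabilities of $\{|y|>q\}$ under $F(\cdot|\xi)$ and $\tilde F(\cdot|\xi)$. By (5) and Assumption 2, the two pairs yield the same functions $A_{\kappa q}$ in Lemma 1, almost everywhere.

We have $A_{0q}\to0$ pointwise as $q\to\infty$. By Assumption 4, $m_q(\xi)\ge\epsilon=\min\{\tau,1-\tau\}$ for each $q$ and all large $\xi$. Since $H\to\infty$ a.s. as $t\to\infty$, Fatou's lemma gives $\liminf_{t\to\infty}A_{0q}(t)\ge\epsilon$. Thus $(A_{0q})$ satisfies the conditions of Lemma 2.

*Step 2: formal series.* Consider formal series $P=\sum_{\gamma\in\Gamma}e^{-\gamma t}P_\gamma(\partial)$ whose coefficients are meromorphic functions in the field of fractions of $\mathcal R$. Multiply them according to (10):

$$(PS)_\gamma(s)=\sum_{\alpha+\alpha'=\gamma}P_\alpha(s-\alpha')S_{\alpha'}(s). \tag{17}$$

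These sums are finite, and the series form an associative ring. A series with $P_0\ne0$ is invertible, because the coefficients of its left and right inverses can be found recursively from (17). The map $P\mapsto P^+$, defined by $P^+_\gamma(s)=P_\gamma(s+1)$, is a ring automorphism.

If $P_\gamma\in\mathcal R$ for all $\gamma<M$, the truncation $P_{<M}=\sum_{\gamma<M}e^{-\gamma t}P_\gamma(\partial)$ is an actual operator, and it preserves each $\mathcal O(c)$. For two such series, $P_{<M}S_{<M}-(PS)_{<M}$ is a finite sum of terms $e^{-\gamma t}\lambda(\partial)$ with $\gamma\ge M$ and $\lambda\in\mathcal R$. It therefore maps $\mathcal O(0)$ into $\mathcal O(-M)$.

With $\mathbf g=\sum_\gamma e^{-\gamma t}g_\gamma(\partial)$, Lemma 1 reads

$$A_{0q}=\mathbf g_{<M}f_q+\mathcal O(-M),\qquad e^{-t}A_{1q}=\mathbf g^+_{<M}f_q+\mathcal O(-M). \tag{18}$$

The same equations hold with $\tilde{\mathbf g}$ and $\tilde f_q$, and with the same left sides.

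*Step 3: the series $S=\mathbf g^+\mathbf g^{-1}$ and $\tilde S=\tilde{\mathbf g}^+\tilde{\mathbf g}^{-1}$ coincide.* Suppose they do not. Let $\gamma^*$ be the smallest index at which they differ, and let $M$ be the next element of $\Gamma$.

Choose a nonzero $\lambda\in\mathcal R$ such that $\lambda(s-\gamma)S_\gamma(s)$ and $\lambda(s-\gamma)\tilde S_\gamma(s)$ belong to $\mathcal R$ for all $\gamma<M$. A product of finitely many shifted denominators will do. Write $\lambda S$ for the series $\lambda(\partial)S$. By (18) and $S\mathbf g=\mathbf g^+$,

$$\begin{aligned}(\lambda S)_{<M}A_{0q}&=(\lambda S\mathbf g)_{<M}f_q+\mathcal O(-M)\\&=\lambda(\partial)\mathbf g^+_{<M}f_q+\mathcal O(-M)\\&=\lambda(\partial)e^{-t}A_{1q}+\mathcal O(-M).\end{aligned}$$

The same calculation applies to $\tilde S$ and ends with the same expression. On subtracting, all terms with $\gamma<\gamma^*$ cancel, leaving

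$$e^{-\gamma^*t}\lambda^*(\partial)A_{0q}=\mathcal O(-M),\qquad\lambda^*(s)=\lambda(s-\gamma^*)\big(S_{\gamma^*}(s)-\tilde S_{\gamma^*}(s)\big).$$

Here $\lambda^*$ is a nonzero element of $\mathcal R$, and $\lambda^*(\partial)A_{0q}=\mathcal O(\gamma^*-M)$ with $\gamma^*-M<0$. This contradicts Lemma 2.

*Step 4: moments.* Let $U=\mathbf g^{-1}\tilde{\mathbf g}$. Step 3 gives $\mathbf g^+U=\tilde{\mathbf g}^+$. Applying the automorphism to $\mathbf gU=\tilde{\mathbf g}$ gives $\mathbf g^+U^+=\tilde{\mathbf g}^+$. Hence $U=U^+$, so each $U_\gamma$ has period one. By (17),

$$\tilde g_\gamma(s)=g_0(s-\gamma)U_\gamma(s)+\sum_{\alpha+\alpha'=\gamma,\ \alpha'<\gamma}g_\alpha(s-\alpha')U_{\alpha'}(s). \tag{19}$$

We have $g_0(-\gamma)=E[b^{-\gamma}]>0$, and $g_\gamma(0)=\tilde g_\gamma(0)=1(\gamma=0)$ by (12). Induction on $\gamma$ in (19) therefore shows that $U_\gamma$ is analytic at $0$, with $U_\gamma(0)=1(\gamma=0)$. By periodicity, the same is true at every integer $k$.

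Evaluating (19) at $s=k$ now gives $\tilde g_\gamma(k)=g_\gamma(k)$ for all $\gamma$. By (13), $E[H^k]=E[\tilde H^k]$ for all large $z$. Each side is a polynomial in finitely many regular functions, so it is real-analytic on $I$. The equality thus holds throughout $I$, which proves (a).

Part (b) follows from (a) and Assumption 5(i). Given (b), Equation (5) with $\kappa=0$ implies

$$E[\tilde F(q|x^*)-F(q|x^*)\,|\,z]=0\quad\text{a.s.} \tag{20}$$

Applying Assumption 5(ii) for each rational $q$ proves (c). ■

For the remaining proofs, write $(d\star\nu)(z)=\int d(z+v)\nu(dv)$. We use Wiener's theorem in the following form (Rudin (1991), Chapter 9): if $d$ is bounded, $\nu$ is a finite measure whose Fourier transform has no zeros, and $d\star\nu=0$ a.e., then $d=0$ a.e. The statement for measures reduces to that for integrable kernels after smoothing $\nu$ with a normal density.

**Lemma 3** *Let $d$ be bounded and measurable, with a limit at $+\infty$ or at $-\infty$. Let $\nu$ be a probability measure with $\int e^{c|v|}\nu(dv)<\infty$ for some $c>0$. If $d\star\nu=0$ a.e., then $d=0$ a.e.*

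**Proof.** The Fourier transform of $\nu$ is analytic in a strip and equals one at the origin, so its real zeros are isolated and nonzero. Let $K$ be a Schwartz function with compactly supported Fourier transform. Since $(d*K)\star\nu=0$, the Fourier transform of $d*K$ is supported on finitely many nonzero points. Being bounded, $d*K$ is a trigonometric polynomial without a constant term. It has a limit at one end of the line, so it vanishes. Letting $K$ run through an approximate identity gives $d=0$ a.e. ■

**Proof of Proposition 1.** In each case $x^*$ has a density. It thus suffices to show that the relevant bounded function $d$, which satisfies $E[d(x^*)|z]=0$, vanishes Lebesgue almost everywhere.

(a) Let $W$ be a Brownian motion and put $\Psi(z,t)=E[d(z+W_t)]$ for $t>0$. This function is bounded, continuous, and analytic in $z$. By continuity, it vanishes on the whole curve $t=\sigma^2(z)$.

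If $t>\sigma^2(z)$, the path $r\mapsto(z+W_r,t-r)$ meets this curve at a time $r<t$, because $\sigma$ is positive and continuous. Optional stopping of the bounded martingale $\Psi(z+W_r,t-r)$ gives $\Psi(z,t)=0$. For a fixed $t>\sigma^2(0)$, the function $\Psi(\cdot,t)$ therefore vanishes near zero, and hence everywhere. Wiener's theorem gives $d=0$ a.e.

(b) The function $n(\xi)=E[d(a+\xi)]$ is bounded and continuous, and $E[n(bz)]=0$ for all $z$. Each of the functions $t\mapsto n(\pm e^t)$ has a limit at $-\infty$ and is annihilated by the distribution of $\log b$. Lemma 3 gives $n=0$, and Wiener's theorem gives $d=0$ a.e.

(c) Let $d=\tilde F(q|\cdot)-F(q|\cdot)$. By (20), $E[d(a+bz)]=0$ for almost every $z$. Letting $z\to\pm\infty$ shows that both limits of $d$ are zero, so $|d(\xi)|\le Ce^{-c|\xi|}$ for some $c>0$. By Fubini's theorem, for every integer $k\ge0$,

$$0=\int z^kE[d(a+bz)]\,dz=\int d(\xi)\,E[(\xi-a)^kb^{-k-1}]\,d\xi.$$

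The last expectation is a polynomial in $\xi$ of degree exactly $k$, so all moments of $d$ vanish. The Fourier transform of $d$ is analytic in a strip and therefore vanishes identically. The final statement of (c) follows directly from (20) and Lemma 3. ■

### A.2 Consistency

The left side of (8) is the Wasserstein-1 distance between two distributions of $\arctan y$. It metrizes weak convergence on the compact set of distributions on $[-\infty,\infty]$. By the Arzelà–Ascoli theorem, $\mathcal F_J$ is compact under locally uniform convergence in $\xi$. Each $\Theta_J$ is therefore a compact metric space.

**Lemma 4** *Under the hypotheses of Theorem 2, every compatible $(\tilde G,\tilde F)\in\bigcup_J\Theta_J$ satisfies $\tilde F(\cdot|\xi)=F(\cdot|\xi)$ for all $\xi\in\operatorname{supp}(x^*)$.*

**Proof.** By (5), $\tilde G$ has conditional mean $E[x|w]$. Equation (5) also shows that $\tilde F(\cdot|\xi)$ puts no mass at $\pm\infty$, except on a set of $\xi$ that is null under $\tilde G$. In case (A), Theorem 1(c) therefore gives $\tilde F=F$ almost surely, and (8) extends the equality to the support.

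In case (B), we use the argument of Schennach (2008) in cross-multiplied form. Both first stages have the form $x^*=z+u$. Let $\nu$ and $\tilde\nu$ be the two distributions of $u$, with characteristic functions $\phi$ and $\tilde\phi$. Put $\nu_1(dv)=v\,\nu(dv)$ and $\tilde\nu_1(dv)=v\,\tilde\nu(dv)$.

When integrated against bounded continuous functions of $\arctan y$, the right sides of (5) are continuous in $z$. Since $z$ has support $\mathbb R$, the two pairs give equal right sides at every $z$. With $m=F(\tilde q|\cdot)$ and $\tilde m=\tilde F(\tilde q|\cdot)$, we obtain

$$m\star\nu=\tilde m\star\tilde\nu,\qquad m\star\nu_1=\tilde m\star\tilde\nu_1.$$

Consequently $m\star(\nu*\tilde\nu_1-\nu_1*\tilde\nu)=0$. Differentiate and take Fourier transforms. Since the transform of $m'$ is nonzero almost everywhere, continuity gives $\phi\tilde\phi'-\phi'\tilde\phi=0$ on $\mathbb R$. As $\phi$ has no zeros, $\tilde\phi/\phi$ is constant, and so $\tilde\nu=\nu$.

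Wiener's theorem now gives $\tilde F(q|\cdot)=F(q|\cdot)$ a.e. for each rational $q$. By (8), the two conditional distributions agree at every $\xi$. ■

**Proof of Theorem 2.** Let the true value $\theta_0$ belong to $\Theta_{J_0}$.

*Step 1: $\hat J$ is eventually bounded.* By (5) and Assumption 6, the $\rho_{ij\kappa}(\theta_0)$ have mean zero and variances bounded uniformly in $j$. Hence

$$Y_n=\sum_{j,\kappa}2^{-j}\Big|\sum_{i\le n}\rho_{ij\kappa}(\theta_0)\Big|$$

is a nonnegative submartingale, and $E[Y_n^2]\le Cn$ by Minkowski's inequality. Doob's inequality gives

$$P\Big[\max_{n\le2^{k+1}}Y_n\ge2^{3k/4}\Big]\le C2^{-k/2}.$$

By the Borel–Cantelli lemma, almost surely $D_n(\theta_0)\le Y_n/n\le n^{-1/4}$ for all large $n$. For such $n$, we have $\hat J\le J_0$ and $D_n(\hat\theta)\le n^{-1/4}$.

*Step 2: cluster points are compatible.* Convergence in the Wasserstein-1 distance implies weak convergence together with uniform integrability of $|\xi|$. Combined with locally uniform convergence in $\mathcal F_J$, this makes $\rho_{ij\kappa}$ continuous on $\Theta_J$. Its supremum over $\Theta_J$ is integrable by Assumption 7(ii).

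The strong law of large numbers holds for iid elements of a separable Banach space with integrable norm (Ledoux and Talagrand (1991), Chapter 7). Apply it in the space of continuous functions on $\Theta_J$, for each $j$, $\kappa$ and $J\le J_0$. Almost surely, $D_n$ converges uniformly on each of these sets to the continuous function

$$D(\theta)=\sum_{j,\kappa}2^{-j}\min\{1,|E[\rho_{1j\kappa}(\theta)]|\}.$$

By Step 1, every subsequence of $\hat\theta$ has a further subsequence that converges in some $\Theta_J$, $J\le J_0$, to a point $\tilde\theta$ with $D(\tilde\theta)=0$. The boxes $B$ generate the Borel sets, and polynomials in $\arctan y$ determine finite signed measures on $[-\infty,\infty]$. Thus $\tilde\theta$ satisfies (5). By Lemma 4, $\tilde F=F$ on the support of $x^*$.

*Step 3: quantiles.* Fix a sample path on which Steps 1 and 2 hold, and suppose that uniform convergence fails. Then, along a subsequence, there are points $(\tau_n,\xi_n)\to(\tau,\xi)$ in $\mathcal K$ such that

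$$|\hat Q_{\tau_n}(\xi_n)-Q_{\tau_n}(\xi_n)|\ge c>0,$$

while $\hat\theta\to\tilde\theta$ as in Step 2. Both $\hat F(\cdot|\xi_n)$ and $F(\cdot|\xi_n)$ then converge weakly to $F(\cdot|\xi)$.

Since the quantile is unique at $(\tau,\xi)$, there are continuity points $q_-<Q_\tau(\xi)<q_+$ of $F(\cdot|\xi)$ with $q_+-q_-<c$ and $F(q_-|\xi)<\tau<F(q_+|\xi)$. For large $n$, both $\hat Q_{\tau_n}(\xi_n)$ and $Q_{\tau_n}(\xi_n)$ lie in $[q_-,q_+]$. This is a contradiction. ■
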